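\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\Nl}{\mathcal N_D^{\lim}}

\begin{document}

\title{\bfseries\scshape A Sharp Tolerance Threshold for the Convergence of Inexact Penalty Decomposition Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
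The inexact penalty decomposition method of Kanzow and Lapucci treats problems with geometric constraints through subproblems with penalty parameters $\tau_k\to\infty$ and tolerances $\delta_k\to0$. Its convergence theory describes accumulation points. We determine when the iterates themselves converge. For geometrically growing $\tau_k$, the existence of an accumulation point implies convergence on all subanalytic problems if and only if $\delta_k$ decays more slowly than every power of $1/\tau_k$. No constraint qualification is needed, and the limit may be infeasible. More precisely, the choice $\delta_k=\tau_k^{-a}$ guarantees convergence exactly when $a$ is below a \L ojasiewicz-type exponent of the constraints. In particular, $\delta_k=1/\tau_k$ can make the method oscillate from every starting point, even for a strongly convex quadratic objective, one linear equation and a regular constraint system. We also give an adaptive rule that yields R-linear convergence to any feasible accumulation point of a subanalytic problem. No prescribed sequence of tolerances has this property.\par}

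\section{Introduction}

Let $\X$ and $\mathbb Y$ be Euclidean spaces. This paper is about the problem
\begin{equation}\label{P}
\min_x\ f(x)\quad\text{s.t.}\quad G(x)\in C,\ x\in D,
\end{equation}
with continuously differentiable $f:\X\to\R$ and $G:\X\to\mathbb Y$, a nonempty closed convex set $C$, and a nonempty closed set $D$. Typically $D$ is nonconvex and expresses sparsity, low rank or a disjunction.

Penalty decomposition methods give the constraint $x\in D$ its own copy of the variable and penalize everything else. They were introduced for sparse problems in \cite{LZ} and made inexact in \cite{LLS}. Kanzow and Lapucci \cite{KL} extended them to \eqref{P}. Their $k$-th subproblem has penalty parameter $\tau_k$ and is treated by alternating minimization until a gradient has norm at most $\delta_k$. Their main theorem says that, if $\tau_k\to\infty$ and $\delta_k\to0$, every feasible AM-regular accumulation point is M-stationary. The corresponding theorems for the augmented Lagrangian method \cite{JKMW}, for constraint dissolving methods \cite{JLSS,LSJ} and for a safeguarded decomposition method \cite{MKBK} are also statements about accumulation points.

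For a fixed penalty function, convergence of the whole sequence is the subject of the Kurdyka--\L ojasiewicz theory \cite{AMA,ABRS}. This theory extends to Lagrangian methods when a regularity condition keeps the penalty parameter bounded \cite{BST}. The closest published work we know of lets the parameter vary. Xu, Li and Pong \cite{XLP} prove convergence of a quadratic penalty method for smooth equations and a convex set, using an exact penalty function as potential. Tao \cite{Tao1,Tao2} gives counterexamples and convergence theorems for variable-smoothing splitting methods.

Our aim is to find the exact conditions under which the method of \cite{KL} converges. The answer is that the subproblems must not be solved too accurately. The threshold is set by an exponent $\kappa>0$ of the constraints, which always exists for subanalytic data and equals $1$ in regular cases. For geometrically growing $\tau_k$, we prove the following.
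\begin{itemize}
\item[(a)] If $\sum_k1/(\delta_k\tau_k^\kappa)<\infty$ and there is an accumulation point, feasible or not, then the path of all inner iterates has finite length, and the method converges (Theorem~\ref{T:conv}).
\item[(b)] If $\kappa\le1$ and $\delta_k\tau_k^\kappa\not\to\infty$, there is a problem with exponent $\kappa$ on which the method fails to converge from every starting point. All of its data except $D$ are convex (Theorem~\ref{T:fail}). Together with (a), this identifies the tolerances that are safe for all subanalytic problems (Theorem~\ref{T:iff}).
\item[(c)] An adaptive rule that does not use $\kappa$ gives R-linear convergence on every subanalytic problem, as soon as there is a feasible accumulation point (Theorem~\ref{T:adapt}).
\end{itemize}
Compared with the main theorem of \cite{KL}, we assume in addition that the data are tame, that $\tau_{k+1}/\tau_k$ is bounded, and that the inner solver of \cite{KL} is used with uniform eigenvalue bounds.

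Several tools are borrowed. We use Kurdyka's argument along curves of least slope \cite{Kur} and the descent condition of Absil, Mahony and Andrews \cite{AMA}. A \L ojasiewicz inequality for the infeasibility was used to control the penalty term in \cite{AMS}. Correcting a merit function by a vanishing term, and treating a parameter as an extra variable, are known devices; see \cite{Tao2,XLP} and their references.

Section~\ref{S:pre} collects the tools, and Section~\ref{S:alg} states the method and proves convergence. Section~\ref{S:nec} shows that the condition on the tolerances is needed. The adaptive rule follows in Section~\ref{S:adapt}. Section~\ref{S:inst} computes the exponent for common problem classes, and Section~\ref{S:con} lists what remains open.

\section{Preliminaries}\label{S:pre}

As in \cite[Assumption 4.2]{KL}, the function $f$ is always assumed to have bounded level sets. We write $P_C$ for the projection onto $C$ and $\Pi_D$ for the set-valued projection onto $D$. The normal cone $\mathcal N_C$ and the limiting normal cone $\Nl$ have closed graphs, and they satisfy $z-P_C(z)\in\mathcal N_C(P_C(z))$ and $x-y\in\Nl(y)$ for $y\in\Pi_D(x)$.

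\begin{definition}
Let $\bar x$ be feasible, and put $\mathcal M(\bar x):=G'(\bar x)^*\mathcal N_C(G(\bar x))+\Nl(\bar x)$.
\begin{itemize}
\item[(a)] $\bar x$ is \emph{M-stationary} if $-\nabla f(\bar x)\in\mathcal M(\bar x)$.
\item[(b)] $\bar x$ is \emph{AM-regular} if $\mathcal M(\bar x)$ contains every limit of vectors $G'(x^j)^*\lambda^j+\mu^j$ with $\lambda^j\in\mathcal N_C(z^j)$, $\mu^j\in\Nl(y^j)$ and $(x^j,y^j,z^j)\to(\bar x,\bar x,G(\bar x))$.
\item[(c)] \emph{GMFCQ} holds at $\bar x$ if $\lambda=0$ is the only $\lambda\in\mathcal N_C(G(\bar x))$ for which $-G'(\bar x)^*\lambda\in\Nl(\bar x)$.
\end{itemize}
\end{definition}

\noindent
Part (b) spells out the AM-regularity of the decomposed problem used in \cite{KL}. Next, define
\begin{align*}
q_\tau(x,y)&:=f(x)+\tfrac\tau2\big(\|x-y\|^2+\dist_C^2(G(x))\big),\\
p(x)&:=\tfrac12\big(\dist_D^2(x)+\dist_C^2(G(x))\big),\\
w(x,y)&:=x-y+G'(x)^*\big(G(x)-P_C(G(x))\big).
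\end{align*}
For $y\in\Pi_D(x)$ we have
\begin{equation}\label{E:q}
q_\tau(x,y)=f(x)+\tau p(x),\qquad \nabla_xq_\tau(x,y)=\nabla f(x)+\tau w(x,y).
\end{equation}
Although $p$ is nonsmooth, $w$ acts as its gradient along curves. Indeed, let $x(\cdot)$ and $y(\cdot)$ be $C^1$ with $y(s)\in\Pi_D(x(s))$. The function $\|x(s)-y(\cdot)\|^2$ is minimal at $s$, so $\langle x(s)-y(s),y'(s)\rangle=0$. Consequently,
\begin{equation}\label{E:chain}
\tfrac{d}{ds}\,p(x(s))=\langle w(x(s),y(s)),x'(s)\rangle .
\end{equation}

We call the data \emph{tame} if the intersections of $C$, $D$ and the graphs of $f$ and $G$ with every ball are definable in one o-minimal structure on the real field. We call them \emph{subanalytic} if the structure of globally subanalytic sets will do. This is the case when $C$ and $D$ are semialgebraic and $f$ and $G$ are semialgebraic or real analytic. For tame data, $\nabla f$, $p$, $\Pi_D$ and $w$ are definable on balls. We use the following facts from \cite{DM}.
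\begin{itemize}
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable real function on $(0,\epsilon)$ is monotone and $C^1$ near $0$, and its derivative is definable.
\item A definable family of nonempty sets has a definable selection.
\item A positive globally subanalytic function on $(0,\epsilon)$ is asymptotic at $0$ to a positive multiple of a rational power.
\end{itemize}
The next lemma is the argument of \cite{Kur}, in a form that we can apply twice.

\begin{lemma}\label{L:curve}
Let $F:Z\to(0,\infty)$, $N:Z\to[0,\infty)$ and $\pi:Z\to\X$ be definable, with $\pi$ bounded. Suppose that each definable $C^1$ curve $z:(0,\epsilon)\to Z$ with $F(z(s))=s$ satisfies
\[
N(z(s))\,\|(\pi\circ z)'(s)\|\ge\tfrac12\quad\text{for all small }s.
\]
Then there are $\eta>0$ and a nonincreasing integrable function $\psi:(0,\eta]\to[1,\infty)$ such that $\psi(F(z))N(z)\ge1$ whenever $F(z)\le\eta$. In the subanalytic case one can take $\psi(s)=cs^{-\theta}$ with rational $\theta\in(0,1)$.
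\end{lemma}

\begin{proof}
If $F(Z)$ contains no interval $(0,\epsilon)$, it misses some interval $(0,\eta]$, and there is nothing to prove. Otherwise put $N_*(s):=\inf\{N(z)\mid F(z)=s\}$. Select a definable curve with $F(z(s))=s$ and $N(z(s))\le N_*(s)+s$, and let $x:=\pi\circ z$. On some $(0,\eta]$, both curves are $C^1$, and $\|x'\|$ and the components of $x$ are monotone. Since $x$ is bounded, $\|x'\|$ is integrable. Hence
\[
\psi(s):=1+4\max\{\|x'(s)\|,\|x'(\eta)\|\}
\]
is nonincreasing and integrable, and $s\|x'(s)\|\le\int_0^s\psi\to0$. For small $s$, the hypothesis now gives $N_*(s)\|x'(s)\|\ge\frac14$, so $N_*(s)\psi(s)\ge1$. It remains to restrict $\psi$ to a smaller interval. In the subanalytic case, $\psi$ is asymptotic to a multiple of an integrable power, so it is bounded above by some $cs^{-\theta}$ with rational $\theta\in(0,1)$.
\end{proof}

\begin{definition}\label{D:exp}
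Let $\bar x\in\X$ and $L:=\{x\mid f(x)\le f(\bar x)+1\}$. A rational number $\kappa>0$ is an \emph{infeasibility exponent} at $\bar x$ if there are $c,\eta_0>0$ with
\begin{equation}\label{E:Loj}
|p(x)-p(\bar x)|\le c\,\|w(x,y)\|^{1+\kappa}
\end{equation}
for all $x\in L$ and $y\in\Pi_D(x)$ such that $|p(x)-p(\bar x)|\le\eta_0$.
\end{definition}

\noindent
This is not a constraint qualification, as the following case of the nonsmooth \L ojasiewicz inequality \cite{BDL} shows.

\begin{proposition}\label{P:exp}
For subanalytic data, every point has an infeasibility exponent.
\end{proposition}

\begin{proof}
Let $Z:=\{(x,y)\mid x\in L,\ y\in\Pi_D(x),\ p(x)\ne p(\bar x)\}$, $F:=|p(x)-p(\bar x)|$, $N:=\|w(x,y)\|$ and $\pi:=x$. By \eqref{E:chain}, a curve with $F=s$ satisfies $|\langle w,x'\rangle|=1$. Lemma~\ref{L:curve} yields \eqref{E:Loj} with $\kappa=1/\theta-1$.
\end{proof}

\section{Algorithm and Convergence}\label{S:alg}

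We study Algorithm 3.1 of \cite{KL} with its inner solver, Algorithm 4.1 of \cite{KL}. The eigenvalue bounds $c_1,c_2$ are the same in all inner loops.

\begin{algorithm}\label{A}
(Inexact Penalty Decomposition Method)
\begin{itemize}
\item[(S.0)] Fix $\beta,\gamma\in(0,1)$, $0<c_1\le c_2$, $\tau_0,\delta_0>0$, $x^0\in\X$ and $y^0\in\Pi_D(x^0)$. Put $k:=0$.
\item[(S.1)] Put $(u^0,v^0):=(x^k,y^k)$ and $\ell:=0$.
\item[(S.2)] Put $g^\ell:=\nabla_xq_{\tau_k}(u^\ell,v^\ell)$. If $\|g^\ell\|\le\delta_k$, go to (S.5).
\item[(S.3)] Pick a self-adjoint $H_\ell$ with spectrum in $[c_1,c_2]$ and put $d^\ell:=-H_\ell g^\ell$. Let $\alpha_\ell$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\[
q_{\tau_k}(u^\ell+\alpha d^\ell,v^\ell)\le q_{\tau_k}(u^\ell,v^\ell)+\gamma\alpha\langle g^\ell,d^\ell\rangle .
\]
\item[(S.4)] Put $u^{\ell+1}:=u^\ell+\alpha_\ell d^\ell$, pick $v^{\ell+1}\in\Pi_D(u^{\ell+1})$, increase $\ell$ and go to (S.2).
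\item[(S.5)] Put $(x^{k+1},y^{k+1}):=(u^\ell,v^\ell)$, pick $\tau_{k+1}>\tau_k$ and $\delta_{k+1}>0$, increase $k$ and go to (S.1).
\end{itemize}
\end{algorithm}

\noindent
Every inner loop is finite by \cite[Prop.\ 4.5]{KL}. The \emph{path} of a run is the sequence of the points $u^\ell$ from all loops, in the order in which they are generated. From now on,
\[
\tau_k\to\infty\quad\text{and}\quad\tau_{k+1}\le\bar b\,\tau_k
\]
for some constant $\bar b$. We call $\{\tau_k\}$ \emph{geometric} if also $\tau_{k+1}\ge b\tau_k$ for some $b>1$. The result to be improved reads as follows.

\begin{theorem}[{\cite[Thm.\ 3.4]{KL}}]\label{T:KL}
If $\delta_k\downarrow0$, every feasible AM-regular accumulation point of $\{x^k\}$ is M-stationary.
\end{theorem}

Put $Q_k:=f+\tau_kp$. By \eqref{E:q} and (S.3), a step of loop $k$ decreases $Q_k$ by at least $\gamma\alpha_\ell\langle g^\ell,H_\ell g^\ell\rangle>0$. Since $\alpha_\ell\le1$, it follows with $\sigma:=\gamma\min\{c_1,1\}/c_2$ that
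\begin{equation}\label{E:desc}
Q_k(u^\ell)-Q_k(u^{\ell+1})\ge\sigma\max\big\{\|g^\ell\|\,\|u^{\ell+1}-u^\ell\|,\ \|u^{\ell+1}-u^\ell\|^2\big\}.
\end{equation}
The constant $\sigma$ does not depend on $\tau_k$.

Given $\bar x$ and $\kappa$, let $L$ be the compact neighborhood of $\bar x$ from Definition~\ref{D:exp}, and write
\[
\bar p:=p(\bar x),\qquad t_k:=\tau_k^{-\kappa},\qquad E(x,\tau):=f(x)-f(\bar x)+\tau\big(p(x)-\bar p\big).
\]
The function $E(\cdot,\tau_k)$ decreases during loop $k$, but the penalty update may raise it. This increase is controlled by an estimate of the form
\begin{equation}\label{E:pbound}
p(x^{k+1})-\bar p\le c_0\tau_k^{-1-\kappa}.
\end{equation}
Indeed, $t_k-t_{k+1}\ge\kappa(\tau_{k+1}-\tau_k)(\bar b\tau_k)^{-1-\kappa}$. With $A:=c_0\bar b^{1+\kappa}/\kappa$, the estimate \eqref{E:pbound} therefore implies
\begin{equation}\label{E:update}
E(x^{k+1},\tau_{k+1})+At_{k+1}\le E(x^{k+1},\tau_k)+At_k .
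\end{equation}

\begin{lemma}\label{L:pbound}
Let $\{\delta_k\}$ be bounded, let $x^{k+1}\to\bar x$ along an index set $J$, and let $\kappa$ be an infeasibility exponent at $\bar x$. Then $E(x^{k+1},\tau_k)\to0$ along $J$, and there is $c_0>0$ such that \eqref{E:pbound} holds for all large $k$.
\end{lemma}

\begin{proof}
Let $M:=1+\sup_k\delta_k+\max_L\|\nabla f\|$ and $c_0:=cM^{1+\kappa}$. If $x^{k+1}\in L$, then $\|w(x^{k+1},y^{k+1})\|\le M/\tau_k$ by \eqref{E:q}. If also $|p(x^{k+1})-\bar p|\le\eta_0$, then \eqref{E:Loj} gives $|p(x^{k+1})-\bar p|\le c_0\tau_k^{-1-\kappa}$. Both conditions hold for large $k\in J$, which proves the first claim.

Next, for large $k$, the inequality $E(x^{k+1},\tau_k)\le1$ implies \eqref{E:pbound}. This is trivial if $p(x^{k+1})\le\bar p$. Otherwise $x^{k+1}\in L$ and
\[
0<p(x^{k+1})-\bar p\le\big(1+f(\bar x)-\min f\big)/\tau_k\le\eta_0,
\]
so the first paragraph applies. Now start from a large $k\in J$ with $E(x^{k+1},\tau_k)+At_k\le1$. By \eqref{E:update} and the descent in the next loop, this inequality passes from $k$ to $k+1$. Hence it holds for all later indices, and so does \eqref{E:pbound}.
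\end{proof}

\noindent
We next show that one Kurdyka--\L ojasiewicz inequality serves all penalty functions, except in a band of function values whose width is of order $\tau^{-\kappa}$.

\begin{lemma}\label{L:KL}
Let the data be tame and let $\kappa>0$ be rational. Suppose that $\bar x$ is feasible or that $\kappa$ is an infeasibility exponent at $\bar x$. Then there are $K>0$ and $\eta,\psi$ as in Lemma~\ref{L:curve} such that
\[
\psi(E(x,\tau))\,\|\nabla_xq_\tau(x,y)\|\ge1
\]
for all $x\in L$, $y\in\Pi_D(x)$ and $\tau>0$ with $K\tau^{-\kappa}\le E(x,\tau)\le\eta$.
\end{lemma}

\begin{proof}
Write $g:=\nabla_xq_\tau(x,y)$. Since $\psi\ge1$, only points with $\|g\|\le1$ matter. We apply Lemma~\ref{L:curve} with $F:=E$, $N:=\|g\|$ and $\pi:=x$ on
\[
Z:=\{(x,y,\tau)\mid x\in L,\ y\in\Pi_D(x),\ \tau>0,\ E(x,\tau)\ge K\tau^{-\kappa},\ \|g\|\le1\}.
\]
Take a definable $C^1$ curve in $Z$ with $E(x(s),\tau(s))=s$, and put $t(s):=\tau(s)^{-\kappa}$. Then $0<t(s)\le s/K$. The derivative $t'$ is monotone near $0$, and by the mean value theorem its limit equals that of $t(s)/s$. As $t$ is increasing near $0$, we get $0\le t'(s)\le2/K$ for small $s$. Differentiating $E=s$ by means of \eqref{E:chain} gives
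\[
1=\langle g,x'\rangle+\frac{t'}{\kappa}\,\tau^{1+\kappa}\big(\bar p-p(x)\big).
\]
It suffices to bound the last term by $\frac12$. If $\bar x$ is feasible, this term is nonpositive, and any $K$ works. Otherwise, note that $\tau(s)\to\infty$ while $\tau|p(x)-\bar p|\le s+|f(x)-f(\bar x)|$ stays bounded. Thus \eqref{E:Loj} applies for small $s$. We have $\|w\|\le M/\tau$ with $M:=1+\max_L\|\nabla f\|$, so the last term is at most $2cM^{1+\kappa}/(\kappa K)$. We choose $K:=4cM^{1+\kappa}/\kappa$.
\end{proof}

\noindent
Inside the band, the stopping test supplies the missing lower bound on the gradient. This leads to the condition
\begin{equation}\label{E:sum}
\sum_{k}\frac{\tau_k^{-\kappa}-\tau_{k+1}^{-\kappa}}{\delta_k}<\infty .
\end{equation}
For geometric $\{\tau_k\}$ it is equivalent to $\sum_k1/(\delta_k\tau_k^\kappa)<\infty$. In general, comparison with $\int_0^{t_0}t^{-a/\kappa}\,dt$ shows that it holds whenever
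\begin{equation}\label{E:power}
\liminf_{k\to\infty}\delta_k\tau_k^a>0\quad\text{for some }a\in(0,\kappa).
\end{equation}

\begin{proposition}\label{P:core}
Let the data be tame, let $\bar x$ be an accumulation point of $\{x^k\}$, and let $\kappa>0$ be rational. Let $\delta_k\to0$ be eventually nonincreasing and satisfy \eqref{E:sum}. Suppose that
\begin{itemize}
\item[(i)] $\kappa$ is an infeasibility exponent at $\bar x$, or
\item[(ii)] $\bar x$ is feasible and $p(x^{k+1})=O(\tau_k^{-1-\kappa})$.
\end{itemize}
Then the path has finite length and converges to $\bar x$. If the data are subanalytic and \eqref{E:power} holds, then $\|x^{k+1}-\bar x\|=O(\delta_k^\nu)$ for some $\nu>0$.
\end{proposition}

\begin{proof}
Let $x^{k+1}\to\bar x$ along $J$. In both cases, $E(x^{k+1},\tau_k)\to0$ along $J$, and \eqref{E:pbound} holds for all $k\ge k_0$, say. In case (i) this is Lemma~\ref{L:pbound}. We may assume that $\delta_k$ is nonincreasing for $k\ge k_0$.

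Assign to an iterate $u$ of loop $k$ the value $V:=E(u,\tau_k)+At_k$. By \eqref{E:desc} and \eqref{E:update}, these values are nonincreasing along the path from loop $k_0$ on. A subsequence tends to $0$, so $V\downarrow0$. Since each step decreases $V$ strictly, $V>0$ before each step.

Take $K,\eta,\psi$ from Lemma~\ref{L:KL}, and enlarge $K$ so that $K\ge A$. On $(0,s_0]$, where $s_0:=\min\{\eta,2Kt_{k_0}\}$, define
\[
\varphi(s):=1/\delta_j\ \text{ for }2Kt_{j+1}<s\le2Kt_j,\qquad \Psi(s):=\psi(s/2)+\varphi(s).
\]
The function $\Psi$ is nonincreasing, and it is integrable by \eqref{E:sum}.

Consider a step of loop $k\ge k_0$ that starts at $u\in L$, with gradient $g$ and value $V\le s_0$, and ends at $u^+$ with value $V^+$. If $E(u,\tau_k)\ge Kt_k$, then $V/2\le E(u,\tau_k)\le\eta$, and Lemma~\ref{L:KL} gives $\psi(V/2)\|g\|\ge1$. Otherwise $V<2Kt_k$, and thus $\varphi(V)\ge1/\delta_k>1/\|g\|$. In either case $\Psi(V)\|g\|\ge1$, and \eqref{E:desc} yields
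\begin{equation}\label{E:step}
\sigma\|u^+-u\|\le\Psi(V)(V-V^+)\le\int_{V^+}^V\Psi(s)\,ds .
\end{equation}

Let $V_k$ be the value at the end of loop $k$, and let $B\subseteq L$ be a ball around $\bar x$. Choose $k\in J$ so large that $V_k\le s_0$ and that $\|x^{k+1}-\bar x\|+\sigma^{-1}\int_0^{V_k}\Psi$ is less than the radius of $B$. By induction with \eqref{E:step}, the path stays in $B$ after $x^{k+1}$, and its remaining length is at most $\sigma^{-1}\int_0^{V_k}\Psi$. Hence it converges to $\bar x$, and for all large $k$,
\begin{equation}\label{E:tail}
\|x^{k+1}-\bar x\|\le\sigma^{-1}\int_0^{V_k}\Psi(s)\,ds .
\end{equation}

Under \eqref{E:power} we have $\varphi(s)=O(s^{-a/\kappa})$. For subanalytic data, therefore, $\Psi(s)=O(s^{-\theta})$ with some $\theta\in[a/\kappa,1)$. The gradient at the end of loop $k$ has norm at most $\delta_k$, so the case distinction above gives $V_k<2Kt_k$ or $\psi(V_k/2)\delta_k\ge1$. As $t_k=O(\delta_k^{\kappa/a})$, both alternatives imply $V_k=O(\delta_k^{1/\theta})$. Now \eqref{E:tail} gives the rate with $\nu=(1-\theta)/\theta$.
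\end{proof}

\begin{theorem}\label{T:conv}
Let the data be tame, and let $(\bar x,\bar y)$ be an accumulation point of a run of Algorithm~\ref{A} with $\delta_k\downarrow0$. Suppose that \eqref{E:sum} holds for an infeasibility exponent $\kappa$ at $\bar x$.
\begin{itemize}
\item[(a)] The path has finite length, and $(x^k,y^k)\to(\bar x,\bar y)$. Moreover, $w(\bar x,\bar y)=0$.
\item[(b)] If $\bar x$ is feasible, and if $\bar x$ is AM-regular or $\kappa=1$, then $\bar x$ is M-stationary.
\item[(c)] If the data are subanalytic and \eqref{E:power} holds, then $\|x^{k+1}-\bar x\|=O(\delta_k^\nu)$ for some $\nu>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{P:core} gives (c), the finite length and $x^k\to\bar x$. By \eqref{E:q}, we then have $w(x^k,y^k)\to0$. Since $w(x,y)+y$ is a continuous function of $x$ alone, $\{y^k\}$ converges, and (a) follows.

The AM-regular case of (b) is Theorem~\ref{T:KL}. If $\kappa=1$, then $p(x^{k+1})=O(\tau_k^{-2})$ by Lemma~\ref{L:pbound}. Hence the normal vectors
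\[
\lambda^k:=\tau_k\big(G(x^{k+1})-P_C(G(x^{k+1}))\big),\qquad\mu^k:=\tau_k(x^{k+1}-y^{k+1})
\]
are bounded. We pass to the limit along a subsequence in
\[
\|\nabla f(x^{k+1})+G'(x^{k+1})^*\lambda^k+\mu^k\|\le\delta_k
\]
and obtain M-stationarity.
\end{proof}

\noindent
The link between the case $\kappa=1$ and bounded multipliers is known for nonlinear programs \cite{AHPS}.

\section{Necessity of the Tolerance Condition}\label{S:nec}

In this section, $\{\tau_k\}$ is geometric, $\delta_k\to0$, and $\kappa\in(0,1]$ is rational. We put $m:=(1+\kappa)/(2\kappa)\ge1$, so that $2m-1=1/\kappa$. The counterexample has the form
\begin{equation}\label{Ex}
\min_{x\in\R^3}\ \tfrac12\|x\|^2\quad\text{s.t.}\quad x_3=0,\ x\in D,
\end{equation}
that is, $G(x)=x_3$ and $C=\{0\}$.

The set $D$ works like a ratchet. The penalty function will have a circular valley whose floor descends along two ramps, each of which ends at a thin wall. An accurate inner loop runs down a ramp and stops at the wall. The penalty update then moves the wall behind the iterate, which now sits at the top of the other ramp.

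Choose $\rho>1$ with $\rho^8<b^{\kappa/3}$, and $\bar r\in(0,\frac18]$ with $\rho^5\bar r^{1/3}\le\frac12$. Choose a semialgebraic $C^1$ function $\chi:\R\to[0,3]$ with
\[
\chi=0\text{ on }(-\infty,1],\quad\chi=3\text{ on }[\rho,\rho^4],\quad\chi=1\text{ on }[\rho^5,\infty),\quad\chi'\le0\text{ outside }(1,\rho).
\]
Parametrize the unit circle by $e(s):=(\cos\phi,\sin\phi)$, where $s=\int_0^\phi(2+2|\sin\vartheta|)^{-1}d\vartheta$. On $[0,\pi]$ this integral equals $\frac12-\cos\phi/(2+2\sin\phi)$, and it grows by $1$ when $\phi$ grows by $\pi$. Thus $e$ is $C^1$, has period $2$, is semialgebraic on $[0,2]$, and satisfies $2\le\|e'\|\le4$.

Let $\varepsilon\in(0,\frac13]$ and $\xi\in(0,1]$ be parameters, and let $\{s\}$ denote the fractional part of $s$. For $0<|r|\le\bar r$, put
\[
U(r,s):=\chi\big(\{s\}|r|^{-1/3}\big)-\{s\}\in[-1,3],\qquad W(r,s):=\varepsilon\,r\,U(r,s),
\]
and put $W(0,s):=0$. Finally, define
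\begin{gather*}
Y(r,s):=\Big(\sqrt{1-2r+2W(r,s)}\;e(s),\ \xi\sgn(r)|r|^m\Big),\\
D:=\{Y(r,s)\mid|r|\le\bar r,\ s\in\R\}.
\end{gather*}

Below, $c$ denotes constants that depend only on $\kappa,\rho,\bar r$ and $\chi$. In particular, they do not depend on $\varepsilon$, on $\xi$ or on the run. The function $W$ is continuous, with $|W|\le3\varepsilon|r|\le|r|$. It is $C^1$ in each variable separately. Indeed, for fixed $s$ it is linear in $r$ near $r=0$, and for fixed $r\neq0$ we have $U=n-s$ near each integer $n$. Moreover,
\begin{equation}\label{E:W}
|\partial_rW|\le c\varepsilon,\qquad\partial_sW=\varepsilon r\big(|r|^{-1/3}\chi'(\{s\}|r|^{-1/3})-1\big)\quad(r\ne0).
\end{equation}
Hence $D$ is compact and semialgebraic, and $\|\partial_rY\|,\|\partial_sY\|\le c$. We take $\varepsilon$ so small that $|\partial_rW|<1$. Then a point of $D$ determines $r$, and it determines $s$ modulo $2$. If $y=Y(r,s)\in\Pi_D(x)$, first-order optimality gives
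\begin{equation}\label{E:orth}
\langle x-y,\partial_sY\rangle=0,\qquad r\langle x-y,\partial_rY\rangle\ge0,\qquad\langle x-y,\partial_rY\rangle=0\ \text{ if }|r|<\bar r.
\end{equation}

\begin{lemma}\label{L:ex}
The feasible set of \eqref{Ex} is the unit circle in the plane $x_3=0$. At each of its points, $\kappa$ is an infeasibility exponent, and GMFCQ holds if $\kappa=1$. Every run of Algorithm~\ref{A} is bounded, $p(x^k)\to0$, and the coordinate $r$ of $y^k$ tends to $0$.
\end{lemma}

\begin{proof}
The feasible points are those with $r=0$. Let $y=Y(r,s)\in\Pi_D(x)$. Then $w=x-y+(0,0,x_3)$, so $2x_3=y_3+w_3$. Since $r\,\partial_rY_3=my_3$, \eqref{E:orth} gives
\[
r\langle w,\partial_rY\rangle\ge mx_3y_3=\tfrac m2\,y_3(y_3+w_3).
\]
It follows that $\xi^2|r|^{2m-1}\le c\|w\|$. Therefore, with a constant $c_\xi$ that may depend on $\xi$,
\[
p(x)\le c\big(\|w\|^2+|r|^{2m}\big)\le c_\xi\big(\|w\|^2+\|w\|^{1+\kappa}\big).
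\]
As $\kappa\le1$, this proves \eqref{E:Loj} on bounded sets.

If $\kappa=1$, then $\partial_rY_3=\xi$. By \eqref{E:orth}, every limiting normal $\mu$ at a feasible point then satisfies $\xi|\mu_3|\le c\|(\mu_1,\mu_2)\|$. This implies GMFCQ.

Finally, $p+f/\tau_k$ is nonincreasing along the path because $f\ge0$. Since $D$ is compact, the path is bounded. Thus $w(x^{k+1},y^{k+1})=O(1/\tau_k)$, and the estimates above give the last two claims.
\end{proof}

\noindent
In loop $k$, the valley lies near $r=r_k$ and the walls have width of order $\omega_k$, where
\[
r_k:=\Big(m\xi^2\,\frac{(1+\tau_k)^2}{1+2\tau_k}\Big)^{-\kappa},\qquad\omega_k:=r_k^{1/3}.
\]
We have $r_k\tau_k^\kappa\to(2/(m\xi^2))^\kappa$. For large $k$, we also have
\begin{equation}\label{E:rk}
1/\tau_k\le2m\,r_k,\qquad\omega_k\ge\rho^8\omega_{k+1}.
\end{equation}

\begin{lemma}\label{L:loop}
There are $\varepsilon>0$ and $c_*>0$, independent of $\xi$, with the following property. For every run, one can choose coordinates $s=S_k\in\R$ of the points $y^k$ such that, for all large $k$:
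\begin{itemize}
\item[(a)] If $n\in\mathbb Z$ and $n+\rho^7\omega_k\le S_k\le n+\frac12$, then $n+\rho^3\omega_k<S_{k+1}<n+1+\rho^2\omega_k$.
\item[(b)] If $2c_*\delta_k\le\varepsilon r_k$, then $\rho^{-1}\omega_k<\{S_{k+1}\}<\rho^2\omega_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The symbols $O$ and $o$ refer to $k\to\infty$. They are uniform over the iterates of a loop, but may depend on $\varepsilon$, $\xi$ and the run. We write $\tau:=\tau_k\ge1$ and $\omega:=\omega_k$.

\emph{Step 1: the penalty function in coordinates.} The function $q_\tau(\cdot,y)$ is quadratic, with Hessian $B:=\operatorname{diag}(1+\tau,1+\tau,1+2\tau)$ and gradient $g=Bx-\tau y$. Its minimal value is
\[
\Phi(y):=\frac{\tau}{2(1+\tau)}(y_1^2+y_2^2)+\frac{\tau(1+\tau)}{2(1+2\tau)}y_3^2,
\]
and
\begin{equation}\label{E:dec}
q_\tau(x,y)=\Phi(y)+\tfrac12\langle g,B^{-1}g\rangle,\qquad\tau(x-y)=\tau B^{-1}g-\nabla\Phi(y).
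\end{equation}
Put $h(z):=|z|^{2m}/(2m)-z+1-1/(2m)$. Then $h(1)=0$, and $h'(z)=\sgn(z)|z|^{2m-1}-1$ has the sign of $z-1$ and satisfies $|h'(z)|\ge|z-1|/2$. Hence $h(z)\ge(z-1)^2/4$ for all $z$. Also $h(z)\le c(z-1)^2$ near $z=1$. By the definition of $r_k$,
\[
\tfrac{1+\tau}{\tau}\,\Phi(Y(r,s))=r_kh(r/r_k)+W(r,s)+\text{const}.
\]
For $y=Y(r,s)\in\Pi_D(x)$, the quantity $\frac{1+\tau}\tau Q_k(x)$ therefore equals, up to a constant depending on $k$,
\begin{equation}\label{E:en}
\mathcal E:=r_kh(r/r_k)+W(r,s)+\Gamma,\qquad\text{where }\frac{\|g\|^2}{4\tau}\le\Gamma\le\frac{\|g\|^2}{2\tau}.
\end{equation}
If $|r|<\bar r$, we take inner products of the second identity in \eqref{E:dec} with $\partial_rY$ and $\partial_sY$. Using \eqref{E:orth} and $\|\tau B^{-1}\|\le1$, we find that $|h'(r/r_k)+\partial_rW|$ and $|\partial_sW|$ are at most $c\|g\|$. In view of \eqref{E:W}, there is a constant $c_*$ with
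\begin{equation}\label{E:grad}
|r/r_k-1|\le c_*(\|g\|+\varepsilon),\qquad|\partial_sW|\le c_*\|g\|.
\end{equation}
We shall also use that, for small $\varepsilon$, any bound $|r/r_k-1|\le c\sqrt\varepsilon$ implies
\begin{equation}\label{E:near}
r\ge\tfrac34r_k\quad\text{and}\quad\rho^{-1}\omega<r^{1/3}<\rho\,\omega .
\end{equation}

\emph{Step 2: the steps are short.} By Lemma~\ref{L:ex}, \eqref{E:grad} applies at the end of loop $k-1$. So loop $k$ starts with $r=O(r_{k-1})=O(r_k)$. It also starts with $g^0=x^k+\tau_kw(x^k,y^k)=O(1)$. By \eqref{E:rk} and \eqref{E:en}, the initial value of $\mathcal E$ is $O(r_k)$.

Now $\mathcal E$ decreases during the loop, $h(z)\ge(z-1)^2/4$ and $|W|\le|r|$. Hence all iterates of the loop satisfy $r=O(r_k)$, $|\mathcal E|=O(r_k)$ and $\|g^\ell\|^2=O(\tau r_k)$. From \eqref{E:dec} and \eqref{E:rk} we obtain $\|u^\ell-v^\ell\|=O(r_k)$.

The total decrease of $Q_k$ in the loop is $O(r_k)$. By \eqref{E:desc}, each step thus has length $O(r_k^{1/2})=o(\omega)$, and the same holds for $\|v^{\ell+1}-v^\ell\|$. The coordinate $s$ is locally a Lipschitz function of $y$. From some loop on, we can therefore choose it along the path so that consecutive values differ by $o(\omega)$. This defines $S_k$.

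\emph{Step 3: proof of (a).} For large $k$ we have $\delta_k\le\varepsilon$, so there is a first inner index $j$ with $\|g^j\|\le\varepsilon$. By \eqref{E:desc}, the steps before it have total length $O(r_k)$. The coordinate of $v^j$ is thus $s=S_k+o(\omega)$, and so $n+\rho^6\omega\le s<n+1$.

At $v^j$, \eqref{E:grad} gives $|r/r_k-1|\le2c_*\varepsilon$. By \eqref{E:near}, $\{s\}r^{-1/3}\ge\rho^5$, whence $U\le1$. With \eqref{E:rk} and \eqref{E:en} we get, for small $\varepsilon$,
\[
\mathcal E\le(\varepsilon+c\varepsilon^2)r_k\le\tfrac32\varepsilon r_k .
\]
This bound persists for the rest of the loop. There, $z:=r/r_k$ satisfies $(z-1)^2/4-3\varepsilon|z|\le\frac32\varepsilon$. So $|z-1|\le c\sqrt\varepsilon$, and \eqref{E:near} holds. Furthermore, $W\le\mathcal E$ and $r\ge\frac34r_k$ give $U\le2$.

On the other hand, $\{s\}\in[\rho^2\omega,\rho^3\omega]$ together with \eqref{E:near} would give $U=3-\{s\}>2$. From index $j$ on, $s$ therefore avoids the intervals $n'+[\rho^2\omega,\rho^3\omega]$ with $n'\in\mathbb Z$. It cannot jump over them, since its increments are $o(\omega)$. At index $j$ it lies between the intervals with $n'=n$ and $n'=n+1$, and (a) follows.

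\emph{Step 4: proof of (b).} At the end of the loop, \eqref{E:grad} gives \eqref{E:near} and $|\partial_sW|\le\varepsilon r_k/2<\varepsilon r$. By \eqref{E:W}, this forces $\chi'(\{s\}r^{-1/3})>0$. Hence $1<\{s\}r^{-1/3}<\rho$, and \eqref{E:near} yields (b).
\end{proof}

\begin{theorem}\label{T:fail}
Let $\{\tau_k\}$ be geometric, let $\delta_k\to0$, and let $\kappa\in(0,1]$ be rational with $\liminf_k\delta_k\tau_k^\kappa<\infty$. Then there is a compact semialgebraic set $D\subseteq\R^3$ for which \eqref{Ex} has the following properties.
\begin{itemize}
\item[(a)] Every feasible point is a global minimizer with infeasibility exponent $\kappa$. If $\kappa=1$, it satisfies GMFCQ.
\item[(b)] For every starting point and all admissible choices in Algorithm~\ref{A}, the sequence $\{x^k\}$ is bounded and its accumulation points are feasible, but it does not converge.
\end{itemize}
\end{theorem}

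\begin{proof}
Take $\varepsilon$ and $c_*$ from Lemma~\ref{L:loop}. Choose $\xi$ so small that
\[
\varepsilon\big(2/(m\xi^2)\big)^\kappa>2c_*\liminf_{k\to\infty}\delta_k\tau_k^\kappa .
\]
Then infinitely many indices satisfy $2c_*\delta_k\le\varepsilon r_k$; call them accurate. By Lemma~\ref{L:ex}, only the failure of convergence remains to be shown.

Suppose that $\{x^k\}$ converges. Then $\{y^k\}$ has the same limit, which by Lemma~\ref{L:loop}\,(b) is $(1,0,0)$ or $(-1,0,0)$. Take a large accurate index $k$, and let $n$ be the integer part of $S_{k+1}$. All later $S_i$ are within distance $\frac12$ of $n+2\mathbb Z$. By Lemma~\ref{L:loop}\,(b) and \eqref{E:rk}, the inequalities
\begin{equation}\label{E:inv}
n+\rho^7\omega_i\le S_i\le n+\tfrac12
\end{equation}
hold for $i=k+1$. If they hold for some $i$, then Lemma~\ref{L:loop}\,(a) and the closeness to $n+2\mathbb Z$ give
\[
n+\rho^3\omega_i<S_{i+1}\le n+\tfrac12 .
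\]
By \eqref{E:rk}, this implies \eqref{E:inv} for $i+1$. Thus $\{S_{i+1}\}>\rho^3\omega_i$ for all $i>k$. At the next accurate index, this contradicts Lemma~\ref{L:loop}\,(b).
\end{proof}

\noindent
If $\delta_k=O(\tau_k^{-\kappa})$, we can choose $\xi$ so that all large indices are accurate. Lemma~\ref{L:loop} then shows that the integer part of $S_k$ grows by one in each loop. So the iterates alternate between shrinking neighborhoods of $(1,0,0)$ and $(-1,0,0)$.

Combining the two directions gives our main result.

\begin{theorem}\label{T:iff}
Let $\{\tau_k\}$ be geometric and let $\delta_k\downarrow0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] On every problem \eqref{P} with subanalytic data, each run of Algorithm~\ref{A} that has an accumulation point converges, and its path has finite length.
\item[(b)] On every problem \eqref{Ex} with a nonempty compact semialgebraic set $D$, each bounded run converges.
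\item[(c)] $\delta_k\tau_k^a\to\infty$ for every $a>0$.
\end{itemize}
Moreover, let $\kappa\in(0,1]$ be rational and let $\delta_k=\tau_k^{-a}$ with $a>0$. Then every run on tame data that has an accumulation point with infeasibility exponent $\kappa$ converges if and only if $a<\kappa$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). If (c) fails for some $a$, then $\liminf_k\delta_k\tau_k^\kappa<\infty$ for any rational $\kappa\in(0,\min\{a,1\}]$, and (b) fails by Theorem~\ref{T:fail}. If (c) holds, then \eqref{E:power} holds for every $\kappa$, and (a) follows from Proposition~\ref{P:exp} and Theorem~\ref{T:conv}. The last claim follows from Theorem~\ref{T:conv} for $a<\kappa$ and from Theorem~\ref{T:fail} for $a\ge\kappa$.
\end{proof}

\noindent
For instance, $\delta_k=(k+1)^{-2}$ is always safe, whereas no geometrically decreasing sequence is. Kanzow and Lapucci ask whether the method has stronger convergence properties when all data except $D$ are convex. The equivalence of (a) and (b) shows that such convexity does not enlarge the set of safe tolerance sequences.

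\section{Adaptive Choice of the Tolerances}\label{S:adapt}

A safe prescribed sequence has to allow for every exponent, and this costs speed.

\begin{remark}
Let $\{\tau_k\}$ be geometric. No prescribed sequence $\delta_k\downarrow0$ guarantees R-linear convergence on all semialgebraic problems. By Theorem~\ref{T:fail}, we only need to consider sequences as in Theorem~\ref{T:iff}\,(c). Take $f(x)=x^2/2$ on $\R$ without constraints, $x^0=\delta_0$ and $H_\ell=\frac12$. Steps are taken only from points $u>\delta_k$, and they at most halve $u$. Hence $\delta_k/2\le x^{k+1}\le\delta_k$, which is slower than every geometric sequence.
\end{remark}

\noindent
The remedy is to estimate the exponent from the observed infeasibility. Let $\tau_0\ge1$ and $a_0:=\frac12$, and put
\begin{equation}\label{E:rule}
\delta_k:=\tau_k^{-a_k},\qquad
a_{k+1}:=\begin{cases}a_k&\text{if }p(x^{k+1})\le\tau_k^{-1-2a_k},\\ a_k/2&\text{otherwise.}\end{cases}
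\end{equation}
The test needs no additional projection onto $D$.

\begin{theorem}\label{T:adapt}
Let the data be subanalytic, and let Algorithm~\ref{A} with rule \eqref{E:rule} have a feasible accumulation point $\bar x$. Then $a_k$ is eventually constant, the path has finite length, and there is $\nu>0$ with
\[
\|x^{k+1}-\bar x\|+\|y^{k+1}-\bar x\|=O(\tau_k^{-\nu}).
\]
For geometric $\{\tau_k\}$, the outer iterates thus converge R-linearly. If $\bar x$ is AM-regular, it is M-stationary.
\end{theorem}

\begin{proof}
By Proposition~\ref{P:exp}, there is an infeasibility exponent $\kappa_0$ at $\bar x$. Since $\delta_k\le1$, Lemma~\ref{L:pbound} gives $p(x^{k+1})\le\tau_k^{-1-\kappa_0/2}$ for all large $k$. If $a_k$ were halved infinitely often, we would eventually have $2a_k\le\kappa_0/2$, and the test in \eqref{E:rule} would succeed from then on. This is a contradiction.

Hence $a_k=a$ and $p(x^{k+1})\le\tau_k^{-1-2a}$ for all large $k$. Case (ii) of Proposition~\ref{P:core} applies with $\kappa:=2a$, and \eqref{E:power} holds. This gives the finite length and the rate for $x^{k+1}$. The rate for $y^{k+1}$ follows from $\|x^{k+1}-y^{k+1}\|^2\le2p(x^{k+1})$. The last claim is Theorem~\ref{T:KL}, applied to a tail of the run.
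\end{proof}

\section{Particular Instances}\label{S:inst}

In many applications the exponent is known in advance. The following two criteria rest on standard arguments.

\begin{proposition}\label{P:one}
Let $\bar x$ be feasible. Then $\kappa=1$ is an infeasibility exponent at $\bar x$ in each of the following cases.
\begin{itemize}
\item[(a)] GMFCQ holds at all feasible points of $L$.
\item[(b)] $G$ is affine, $C$ is a polyhedron, and $D$ is a finite union of polyhedra $D_i$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Otherwise there are $x^j\in L$ and $y^j\in\Pi_D(x^j)$ with $0<p(x^j)\to0$ and $\|w(x^j,y^j)\|^2/p(x^j)\to0$. We may assume that $x^j$ converges to a feasible point $x\in L$, and that the unit vectors
\[
\big(G(x^j)-P_C(G(x^j)),\,x^j-y^j\big)\big/\sqrt{2p(x^j)}
\]
converge to some $(\lambda,\mu)$. Then $\lambda\in\mathcal N_C(G(x))$, $\mu\in\Nl(x)$ and $G'(x)^*\lambda+\mu=0$. GMFCQ gives $(\lambda,\mu)=0$, a contradiction.

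(b) Let $p_i$ be the convex function obtained from $p$ by replacing $D$ with $D_i$, and let $\Omega_i$ be its zero set. If $y\in\Pi_D(x)\cap D_i$, then $p(x)=p_i(x)$ and $w(x,y)=\nabla p_i(x)$. If $\Omega_i$ is empty, $p_i$ has a positive minimum on $L$, and we take $\eta_0$ below it. Otherwise, Hoffman's error bound \cite{Hof} gives $\dist_{\Omega_i}^2\le c\,p_i$, while convexity gives $p_i\le\|\nabla p_i\|\dist_{\Omega_i}$. Hence $p_i\le c\|\nabla p_i\|^2$.
\end{proof}

\noindent
Case (b) covers sparsity and box-switching constraints combined with linear constraints, and in particular sparse portfolio selection.

Case (a) covers the nearest low-rank correlation matrix problem. Here $\X$ is a space of symmetric matrices, $D$ consists of the positive semidefinite ones of rank at most a given number, and $G(X)\in C$ says that $X$ has unit diagonal. Since $D$ is invariant under congruence, every $R\in\Nl(X)$ satisfies $RX=0$. If $R$ is diagonal and $X$ has unit diagonal, this forces $R=0$, so GMFCQ holds.

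For these problems, let $f$ be subanalytic with bounded level sets, let $\{\tau_k\}$ be geometric, and let $\delta_k=\tau_k^{-a}$ with $0<a<1$. By Theorem~\ref{T:conv}, every run with a feasible accumulation point converges R-linearly to an M-stationary point.

\section{Conclusions}\label{S:con}

For tame data, the theorem of Kanzow and Lapucci on accumulation points becomes a theorem on the convergence of all iterates, provided that the tolerances do not decay too fast. Under geometric growth of the penalty parameter, we have identified exactly the tolerances that are safe for all subanalytic problems, as well as the safe powers for each rational exponent $\kappa\le1$. An adaptive rule avoids the slow convergence that safe prescribed tolerances entail.

Three questions remain. For a fixed exponent, we have not settled the range in which $1/(\delta_k\tau_k^\kappa)$ tends to zero without being summable. Our counterexample uses geometric growth of $\tau_k$, so slower growth may allow smaller tolerances. Finally, we have not treated the variant with safeguarded multipliers that is tested numerically in \cite{KL}.

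\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{AHPS} R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.

\bibitem{AMS} R. Andreani, J. M. Mart\'inez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. \emph{SIAM Journal on Optimization}, 20(6):3533--3554, 2010.

\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L ojasiewicz inequality. \emph{Mathematics of Operations Research}, 35(2):438--457, 2010.

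\bibitem{BDL} J. Bolte, A. Daniilidis, and A. Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM Journal on Optimization}, 17(4):1205--1223, 2007.

\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. \emph{Mathematics of Operations Research}, 43(4):1210--1232, 2018.

\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84(2):497--540, 1996.

\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem{JKMW} X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. \emph{Mathematical Programming}, 199:1365--1415, 2023.

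\bibitem{JLSS} X. Jia, L. Lerch, S. Streif, and M. Schaller. A constraint dissolving inexact penalty method for optimization problems with geometric constraints. arXiv:2608.24542, 2026.

\bibitem{KL} C. Kanzow and M. Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. arXiv:2210.05379, 2022.

\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Annales de l'Institut Fourier}, 48(3):769--783, 1998.

\bibitem{LLS} M. Lapucci, T. Levato, and M. Sciandrone. Convergent inexact penalty decomposition methods for cardinality-constrained problems. \emph{Journal of Optimization Theory and Applications}, 188(2):473--496, 2021.

\bibitem{LSJ} P. Liu, H. Shen, and X. Jia. A constraint dissolving method for generally constrained optimization over a nonconvex set. arXiv:2611.04954, 2026.

\bibitem{LZ} Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. \emph{SIAM Journal on Optimization}, 23(4):2448--2478, 2013.

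\bibitem{MKBK} A. Mousavi, M. Kimiaei, S. Babaie-Kafaki, and V. Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383, 2026.

\bibitem{Tao1} M. Tao. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859, 2026.

\bibitem{Tao2} M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework. arXiv:2609.28306, 2026.

\bibitem{XLP} J. Xu, G. Li, and T. K. Pong. Kurdyka--\L ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

\end{thebibliography}
\end{document}
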